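\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\hP}{\widehat P}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\Fix}{\mathfrak R^{\mathrm{fix}}}
\newcommand{\Adv}{\mathfrak R^{\mathrm{adv}}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{The Price of Adversarial Losses in Markov Decision Processes\\ with Unknown Transition and Full-information Feedback}
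\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much harder an episodic MDP can become when a fixed loss function is replaced by adversarial losses with full-information feedback. The unknown transition kernel lies in an arbitrary class of $M$ models. Let $R\ge\sqrt K$ bound the minimax regret of this class over $K$ episodes under fixed losses. We give a policy optimization algorithm, BOPO, whose regret against an adaptive adversary is at most $\min\{R^{5/4},\sqrt{KR}\}$, up to a factor polynomial in the horizon and in $\ln(MAK)$, where $A$ is the number of actions. The number of states does not appear. We also prove that this bound is tight up to logarithms for every $R\in[\sqrt K,K]$, already for low-rank MDPs of rank five and horizon three and an oblivious adversary. Thus regret $\sqrt K$ can become $K^{5/8}$, regret $K^{2/3}$ can become $K^{5/6}$, and neither can become worse. To our knowledge, this is the first proof that, with fixed transitions and full information, adversarial losses can cost polynomially more than learning the transitions and learning the losses separately.
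\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP), the transition kernel stays fixed while the loss function changes arbitrarily between episodes \citep{EKM09}. If each loss function is revealed after its episode, the learner has two tasks. It must track the losses, which costs about $\sqrt K$ over $K$ episodes when the kernel is known. It must also explore the kernel, as it would under a fixed loss. It is natural to expect the two costs to add.

The known results support this expectation. Zhao et al.\ \citep{Zhao23} introduced the problem for low-rank MDPs with unknown features. They proved an upper bound of order $K^{5/6}$ and a lower bound of order $\sqrt K$, the latter with a fixed loss. The upper bound was then reduced to $K^{2/3}$ \citep{LMWZ24} and to $\sqrt K$ \citep{LWZ25}. In tabular MDPs, the fixed-loss lower bound is now matched up to logarithms under adversarial losses \citep{LT26,Zhang26}. For general model classes, Liu, Wei and Zimmert \citep{LWZ25} showed that a single decision-estimation coefficient gives regret upper bounds in both settings. A common upper bound, however, does not compare the two minimax regrets. This leaves a basic question:

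\medskip
\textit{For a given class of transition kernels, how much larger can the minimax regret be under adversarial losses than under fixed losses?}
\medskip

We answer this question, and the answer is that the costs need not add. If the fixed-loss regret is $R\ge\sqrt K$, the largest possible adversarial regret is
\[
\min\{R^{5/4},\sqrt{KR}\},
\]
up to horizon and logarithmic factors. Its ratio to $R$ peaks at $K^{1/6}$, when $R=K^{2/3}$.

The gap arises because exploration in an MDP can be shared. One policy can run different experiments in different states. A learner who knows the loss knows which models matter, and can test them all at once. An adversary can instead make the models matter one group at a time, so that each group has to be tested separately.

The exponent $5/4$ marks the limit of this strategy. A learner who aims at regret $Z$ can afford $Z/R$ separate tests. If the adversary uses more groups than that, we show that random signs pack the losses of at least $(Z/R)^4$ groups into one fixed loss. A test of cost $R$ can be tailored to only about $R$ groups. So once $(Z/R)^4\gg R$, there must be a cheap test that also works for groups not yet seen, and the learner can run it in advance. Our algorithm, \textbf{BO}unty-driven \textbf{P}olicy \textbf{O}ptimization (BOPO), does this by rewarding information about individual models. Table~\ref{tab} places the results in context.

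\begin{table}[t]
\centering
\caption{Regret with unknown transitions and full-information feedback. The first four rows show only the dependence on $K$, and hide factors polynomial in $A$. The last two hide factors polynomial in $H$ and $\ln(MAK)$, and hold for all $R\in[\sqrt K,K]$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Model class & Fixed losses & Adversarial losses\\
\midrule
\citep{LT26,Zhang26} & Tabular & $\sqrt K$ & $\le\sqrt K$\\
POLO \citep{Zhao23} & Low-rank & $\sqrt K$ & $\le K^{5/6}$\\
\citep{LMWZ24} & Low-rank & $\sqrt K$ & $\le K^{2/3}$\\
\citep{LWZ25} & Low-rank & $\sqrt K$ & $\le\sqrt K$\\
\midrule
Theorem~\ref{thm:up} & Every finite class & $\le R$ & $\le\min\{R^{5/4},\sqrt{KR}\}$\\
Theorem~\ref{thm:low} & Some rank-five class & $\le R$ & $\ge\min\{R^{5/4},\sqrt{KR}\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Works}

\paragraph{RL with Function Approximation}
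Low-rank MDPs with fixed losses are studied in \citep{Flambe,RepUCB,HC26}. For general classes, the decision-estimation coefficient (DEC) gives upper and lower bounds \citep{FKQR21,FGH23,Chen24}. Foster, Golowich and Han \citep{FGH23} use a costly revealing action to show that upper bounds based on the offset DEC can be polynomially loose, and our hard instance builds on that device. Our Lemma~\ref{lem:light} is a variant of the usual DEC lower bound argument, which simulates a learner on a reference model.

\paragraph{RL with Adversarial Losses}
Rates of order $\sqrt K$ are known for linear mixture MDPs \citep{Cai20} and linear MDPs \citep{KNCD26,LWZhou26}. When the kernel may change too, the complexity is governed by a convexified class \citep{FRSS22}. The closest work to ours is \citep{LWZ25}. One can expect a bound like our $\sqrt{KR}$ branch from combining it with DEC lower bounds, and we claim no novelty for that branch of the upper bound. Our contributions are the $R^{5/4}$ upper bound and the lower bound in both regimes.

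\paragraph{Techniques from Earlier Work}
Policy optimization in a learned model that is frozen for an epoch comes from \citep{Zhao23}. We combine it with hints \citep{RS13} and fixed share \citep{HW98}. Testing a majority model until a constant fraction of the candidates is eliminated follows \citep{Heg95}, and our doubling rule follows \citep{Lit88}. The proof of Lemma~\ref{lem:merge} uses potential-based reward shaping \citep{NHR99}.

\section{Preliminaries}

\paragraph{Episodic Adversarial MDPs}
An MDP has a finite state space of any size, $A$ actions, horizon $H$, an initial state $s_1$, and a kernel $P=(P_h)_{h<H}$. A policy $\pi$ induces a law $\mathbb P_P^\pi$ on trajectories. For a function $f=(f_h(s,a))_{h\le H}$, let
\[
V_P^\pi(f)=\E_P^\pi\sum_{h=1}^Hf_h(s_h,a_h),\qquad V_P^\star(f)=\max_\pi V_P^\pi(f).
\]
Policies are Markov and stochastic unless stated otherwise. Allowing dependence on the history does not change $V_P^\star$. A \emph{loss} or \emph{reward} is such a function with values in $[0,1]$.

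\paragraph{Function Approximation}
The upper bound needs only realizability.

\begin{assumption}\label{ass}
The true kernel $P^\star$ belongs to a known class $\cM$ of $M$ kernels.
\end{assumption}

A kernel has \emph{rank at most $d$} if $P_h(s'\mid s,a)=\phi_h(s,a)^\top\mu_h(s')$ for some maps $\phi_h,\mu_h$ into $\mathbb R^d$. We use this notion only in the lower bound.

\paragraph{Interaction Protocol}
There are $K\ge2$ episodes. In episode $k$, the learner picks a policy $\pi_k$ and the adversary picks a loss $\ell_k$, which may depend on the past. The learner then sees a trajectory drawn from $\mathbb P_{P^\star}^{\pi_k}$ and the whole function $\ell_k$. We work with the rewards $r_k=1-\ell_k$, so the regret is
\[
\mathcal R_K=\max_\pi\sum_{k=1}^K\big(V_{P^\star}^\pi(r_k)-V_{P^\star}^{\pi_k}(r_k)\big).
\]
The two minimax regrets are
\[
\Adv_K=\inf_{\mathrm{Alg}}\ \max_{P^\star\in\cM}\ \sup_{\text{adversary}}\E\,\mathcal R_K,
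\qquad
\Fix_K=\sup_{\ell}\ \inf_{\mathrm{Alg}}\ \max_{P^\star\in\cM}\E\,\mathcal R_K .
\]
In the second, every episode has the same loss $\ell$, and the learner knows it. Set
\[
R_n=\max\{\Fix_n,\sqrt n\},\qquad R=R_K,\qquad \kappa=\max_{n\le K}R_n^2/n,\qquad \Gamma=C_0H\ln(2MAK),
\]
where $C_0$ is a sufficiently large absolute constant. Since $R_n$ is nondecreasing and at most $Hn$, we have $1\le\kappa\le HR$.

\paragraph{Notation}
Let $D^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ be the squared Hellinger distance. Given a reference kernel $\hP$, we write $\hV$ for $V_{\hP}$. Its value functions at step $h$ are $\hV_h^\pi(s;f)$ and $\hQ_h^\pi(s,a;f)$, and $\hP U_{h+1}(s,a)$ is the mean of $U_{h+1}$ under $\hP_h(\cdot\mid s,a)$. Functions of the state vanish at step $H+1$. For a model $P$ and a nonnegative measure $z$ on $\cM$, with mass $|z|$, define
\[
e_h^P(s,a)=D^2\big(P_h(\cdot\mid s,a),\hP_h(\cdot\mid s,a)\big)\in[0,2],\qquad e_H^P=0,\qquad e^z=\sum_Pz(P)e^P.
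\]

\section{Algorithm}

BOPO is summarized in Algorithm~\ref{alg}. Its parameters are
\[
Z=\Gamma^{12}\min\{R^{5/4},\sqrt{\kappa K}\},\qquad X=\Gamma^7Z,\qquad L_0=2\Gamma^4X,\qquad \eta=\frac1{H\sqrt K}.
\]
We assume $Z\le K$ throughout, since otherwise Theorem~\ref{thm:up} holds for any learner.

\begin{algorithm}[t]
\caption{Bounty-driven Policy Optimization (BOPO)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\cV=\cM$. (If $\cV$ ever becomes empty, play arbitrarily.)
\WHILE{episodes remain}
\STATE Start an epoch: set $\cV^{\mathrm{old}}=\cV$, compute $\hP$ by \eqref{eq:median}, and initialize the weights and bounties.
\FOR{$k=1,2,\ldots$, while $|\cV|\ge\frac34|\cV^{\mathrm{old}}|$ and episodes remain}
\STATE Form the bonus $b_k$ by \eqref{eq:bonus}, play $\pi_k$ from \eqref{eq:omd}, and observe the trajectory and $r_k$.
\STATE Update the weights by \eqref{eq:omd} and the bounties as in Section~\ref{sec:bounty}.
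\STATE Remove from $\cV$ every model whose likelihood on the data of all epochs is less than $1/(MK)$ times the maximum over $\cM$.
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Policy Optimization in a Median Model}

Each epoch fixes a reference kernel, which need not belong to $\cM$:
\begin{equation}\label{eq:median}
\hP_h(\cdot\mid s,a)\in\arg\min_{q}\sum_{P\in\cV^{\mathrm{old}}}D\big(P_h(\cdot\mid s,a),q\big).
\end{equation}
From now on, episodes are numbered within the epoch. Before episode $k$, each model carries a \emph{bounty} $z_k(P)\ge0$, nondecreasing in $k$. The bounty is paid for information about $P$, until enough has been gathered:
\begin{equation}\label{eq:bonus}
\cU_k=\Big\{P\in\cM:\sum_{j<k}\hV^{\pi_j}(e^P)\le\Gamma^2\Big\},\qquad b_k=\sum_{P\in\cU_k}z_k(P)e^P.
\end{equation}
At each $(h,s)$ we keep a distribution $w_k$ over actions, with $w_1$ uniform, and set
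\begin{equation}\label{eq:omd}
\begin{gathered}
\pi_k(a)\propto w_k(a)\exp\big(\eta\hQ_h^{\pi_k}(s,a;b_k)\big),\qquad
\tilde w_{k+1}(a)\propto\pi_k(a)\exp\big(\eta\hQ_h^{\pi_k}(s,a;r_k)\big),\\
w_{k+1}=(1-1/K)\,\tilde w_{k+1}+1/(KA).
\end{gathered}
\end{equation}
The first equation defines $\pi_k$ by backward induction on $h$. Because the bonus enters as a hint before the episode, its large range does not affect the regret of the update.

\subsection{Reactive and Anticipatory Bounties}\label{sec:bounty}

For an interval $I$ of episodes, let $r_I=\sum_{k\in I}r_k$ and $v_I=\sum_{k\in I}\hV^{\pi_k}(r_k)$. The \emph{lead} of a pair $(P,\pi)$ on $I$ is
\[
\Lambda_I(P,\pi)=V_P^\pi(r_I)-v_I.
\]
The pair is \emph{$L$-viable at time $k$} if $\Lambda_I(P,\pi)\ge-L$ for every interval $I\subseteq[1,k]$.

A \emph{scale} is a triple $(T,n,L)$, where $n\le T\le K$ are powers of two and $L=2^iL_0\le2HK$ for an integer $i\ge0$. There are at most $\Gamma^3$ scales. For each scale, put
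\[
G=T/n,\qquad \zeta=Z/G,\qquad t=L/(2\Gamma^4n).
\]
Note that $nt\ge X$. Each scale keeps the two bounties below, and $z_k$ is their sum over all scales.

\paragraph{Reactive Bounty}
This starts at $1/M$ on every model. Split $(T,2T]$ into $G$ blocks of length $n$. At the end of a block $I$, call $P\in\cU_{\max I}$ a \emph{gainer} if there is a policy $\pi$ such that $(P,\pi)$ is $L$-viable at time $T$ and $\Lambda_I(P,\pi)\ge2nt$. If the gainers hold at most $\zeta$ of this bounty in total, double it on each gainer.

\paragraph{Anticipatory Bounty}
This starts at zero and targets groups of models that some future loss could favor. Call a distribution $\nu$ on $\cU_k$ a \emph{threat at time $k$} if there is a reward $\rho$ with the following property. Every $P\in\supp\nu$ has a policy $\pi$ such that $(P,\pi)$ is $L$-viable at time $k$ and
\begin{equation}\label{eq:threat}
V_P^\pi(\rho)\ge\hV^\star(\rho+\zeta e^\nu)+t.
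\end{equation}
Let $\cC_k$ be the convex hull of the threats. It decreases with $k$. It is compact, because the conditions are closed once the set of models required to satisfy them is fixed. If $\cC_k$ is nonempty, let $\omega_k$ be its element of maximum entropy.

At the times $k=0,1,\ldots,T$ with $\cC_k\ne\emptyset$, we \emph{post} $\omega_k$ if $k=0$, or if its entropy is at least $1/8$ below that of the last posted distribution. Posting adds $Z\omega_k$ to the bounty from episode $k+1$ onward.

\section{Analysis}

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, against every adaptive adversary, Algorithm~\ref{alg} satisfies
\[
\E\,\mathcal R_K\le\Gamma^{25}\min\{R^{5/4},\sqrt{\kappa K}\}.
\]
In particular, every finite class has $\Adv_K\le\Gamma^{26}\min\{R^{5/4},\sqrt{KR}\}$.
\end{theorem}

\begin{remark}\label{rem:reg}
Suppose that $\Fix_n\le Cn^\beta$ for all $n\le K$, with $C\ge1$ and $\beta\ge1/2$. Then $\sqrt{\kappa K}\le CK^\beta$, so this bound carries over to adversarial losses. This explains why no gap appears in the standard examples. A gap requires the fixed-loss regret to be paid early, as a burn-in cost.
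\end{remark}

\subsection{Proof of Regret Upper Bound}

In an epoch with $m$ episodes, the regret against a policy $\pi$ is
\begin{equation}\label{eq:decomp}
\underbrace{\sum_{k=1}^m\big(\hV^{\pi_k}(r_k)-V_{P^\star}^{\pi_k}(r_k)\big)}_{\textsc{Estimation Bias Term}}
\ +\ \underbrace{\Lambda_{[1,m]}(P^\star,\pi)}_{\textsc{Lead Term}}.
\end{equation}

\paragraph{Bounding \textsc{Estimation Bias Term}}
The median stays accurate as long as most of the models survive.

\begin{lemma}[Estimation bias]\label{lem:bias}
With probability at least $1-2/K$, the set $\cV$ always contains $P^\star$, and in every epoch of length $m$ we have $P^\star\in\cU_m$ and the estimation bias term is at most $\Gamma^2\sqrt K$.
\end{lemma}

\paragraph{Bounding \textsc{Lead Term}}
The remaining lemmas hold for every reference kernel and every reward sequence. The first says that no policy could have profited much from a bounty that is still on offer.

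\begin{lemma}[Interval regret]\label{lem:omd}
Let $I$ be an interval, and let $z$ be a measure on $\cU_{\max I}$ with $z\le z_k$ for all $k\in I$. Then $\hV^\star(r_I+|I|e^z)\le v_I+X$.
\end{lemma}

A group of gainers therefore has the following property.

\begin{definition}
A measure $z$ on $\cM$ is \emph{$t$-hard} for a function $F$ if $V_P^\star(F)\ge\hV^\star(F+e^z)+t$ for every $P\in\supp z$.
\end{definition}

\begin{lemma}[Hard measures are light]\label{lem:light}
Let $z$ be $t$-hard for $F$, with $t>0$ and $\|F\|_\infty\le B$.
\begin{enumerate}
\item[(i)] If $t\ge B\Gamma R/K$, then $|z|\le B\Gamma^3R$.
\item[(ii)] If $B=1$ and $t\ge\Gamma\sqrt{\kappa/K}$, then $|z|\le\Gamma^4\kappa/t$.
\end{enumerate}
\end{lemma}

This handles scales with few blocks. For scales with many blocks, we merge many groups into one hard measure. This is the main step, and the source of the exponent $5/4$.

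\begin{lemma}[Merging]\label{lem:merge}
Suppose $Z=\Gamma^{12}R^{5/4}\le K$, and put $B=\Gamma^6R^{1/4}$. Let $B\le G\le K$, $\zeta=Z/G$ and $\epsilon=4\Gamma^5t/G$, and suppose $\epsilon\ge Z/K$. Let $g$ be a random index with finitely many values. Let $f$ and $\rho_g$ be rewards, let $\nu_g$ be measures on $\cM$ with $|\nu_g|\le1$, and put $\omega=\E\nu_g$. Suppose that for all $g$ and $P\in\supp\nu_g$, some policy $\pi=\pi_{g,P}$ satisfies
\begin{equation}\label{eq:two}
V_P^\pi(\rho_g)\ge\hV^\star(\rho_g+\zeta e^{\nu_g})+t,\qquad
V_P^\pi(f)\ge\hV^\star(f+Ze^\omega)-\epsilon.
\end{equation}
Then $|\omega|<3/4$.
\end{lemma}

Together, these lemmas show that the reactive bounty always doubles on the gainers. No model can then be a gainer often.

\begin{lemma}[Lead]\label{lem:lead}
For every $m$, every $P\in\cU_m$ and every policy $\pi$, we have $\Lambda_{[1,m]}(P,\pi)\le L_0$.
\end{lemma}

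The lemmas are proved in Appendix~\ref{app:up}. On the event of Lemma~\ref{lem:bias}, there are at most $1+\log_{4/3}M\le\Gamma$ epochs. Off that event, the regret is at most $HK$. Hence \eqref{eq:decomp} gives
\[
\E\,\mathcal R_K\le\Gamma\big(\Gamma^2\sqrt K+L_0\big)+2H\le\Gamma^{13}Z,
\]
which is Theorem~\ref{thm:up}.

\subsection{Regret Lower Bound}

In this subsection and in Appendix~\ref{app:low}, $R$ is a free parameter.

\begin{theorem}\label{thm:low}
For all integers $K\ge2$ and $R\in[\sqrt K,K]$, there is a class of $O(K^2)$ kernels of rank at most five, with horizon three, $O(K)$ actions and $O(K\ln K)$ states, such that
\[
\Fix_K=O(R\ln^2K)\qquad\text{and}\qquad\Adv_K\ge\tfrac1{16}\min\{R^{5/4},\sqrt{KR}\}.
\]
The lower bound holds for an oblivious adversary.
\end{theorem}

\begin{proof}[Proof Sketch]
Each model belongs to a group $g$ and hides one action, which tilts the next state by $t$ along a Hadamard row $\chi_g$. A laboratory with about $R$ states can test a group in about $R$ episodes. By Bessel's inequality, a fixed loss makes at most $(tK/R)^2$ groups relevant. For $t=\min\{1,R^{3/2}/K\}$ this is at most $R$, and the relevant groups can be tested together in distinct laboratory states. The adversary presents $G$ random groups in succession. Testing each costs $GR$ in total, and missing the true one costs $tK/G$. Balancing the two gives $\sqrt{tKR}$. Appendix~\ref{app:low} has the full proof.
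\end{proof}

\begin{remark}
Fix $\beta\in[1/2,1]$, and consider sequences of classes with $H\ln(2MA)=K^{o(1)}$ and $\Fix_K\le K^{\beta+o(1)}$. By Theorems~\ref{thm:up} and~\ref{thm:low}, the largest possible exponent of $\Adv_K$ is exactly
\[
\min\{5\beta/4,\ (1+\beta)/2\}.
\]
At $\beta=2/3$ this is $5/6$, the exponent of \citep{Zhao23}. This does not make their bound tight, because that bound is polynomial in $A$ and our classes have many actions.
\end{remark}

\section{Conclusions}

We have found the worst-case price of adversarial losses over finite model classes whose fixed-loss regret is at least $\sqrt K$. The price is polynomial, so lower bounds proved with a fixed loss cannot in general identify the adversarial minimax regret. Two questions remain. One is the price when the fixed-loss regret is well below $\sqrt K$. The other is its analogue under bandit feedback with structured losses.

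\section*{Limitations}

The results are statistical. BOPO enumerates $\cM$, uses the numbers $R$ and $\kappa$ determined by $\cM$, and solves optimization problems for which we have no efficient method. The power of $\Gamma$ is large and has not been optimized. The hard classes depend on $K$ (compare Remark~\ref{rem:reg}), and they are not products of a class for $\phi$ and a class for $\mu$. We treat finite horizons, whereas \citep{Zhao23} uses discounting.

\appendix
\section*{Appendix}
\section{Omitted Analysis of the Regret Upper Bound}\label{app:up}

\subsection{Bounding \textsc{Estimation Bias Term}}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
In this paragraph only, episodes are numbered over the whole run. Let $\mathcal L_k(P)$ be the likelihood ratio of $P$ to $P^\star$ after $k$ episodes. Since $\sum\sqrt{pq}=1-D^2(p,q)/2$, both
\[
\mathcal L_k(P)\qquad\text{and}\qquad\sqrt{\mathcal L_k(P)}\exp\Big(\tfrac12\sum_{j\le k}D^2(\mathbb P_P^{\pi_j},\mathbb P_{P^\star}^{\pi_j})\Big)
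\]
are nonnegative supermartingales. By Ville's inequality, with probability at least $1-2/K$ they stay below $MK$ for all $P$ and $k$. Then $P^\star$ is never removed. Moreover, every model that survives episode $k$ has $\sum_{j\le k}D^2(\mathbb P_P^{\pi_j},\mathbb P_{P^\star}^{\pi_j})\le3\ln(MK)$.

Fix an epoch of length $m$. Let $\cV'$ be the set $\cV$ just before its last episode, so $|\cV'|\ge\frac34|\cV^{\mathrm{old}}|$. Fix $(h,s,a)$, drop it from the notation, and let $\delta=D(\hP,P^\star)$. By \eqref{eq:median} and the triangle inequality,
\[
0\ge\sum_{P\in\cV^{\mathrm{old}}}\big(D(P,\hP)-D(P,P^\star)\big)
\ge\sum_{P\in\cV'}\big(\delta-2D(P,P^\star)\big)-\tfrac13|\cV'|\delta.
\]
Hence $\delta^2$ is at most $9$ times the average of $D^2(P,P^\star)$ over $\cV'$. Using both inequalities of Lemma~\ref{lem:traj},
\[
\sum_{k<m}D^2(\mathbb P_{\hP}^{\pi_k},\mathbb P_{P^\star}^{\pi_k})
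\le7\sum_{k<m}V_{P^\star}^{\pi_k}(e^{P^\star})\le7\cdot9\cdot4H\cdot3\ln(MK)\le\Gamma.
\]
Lemma~\ref{lem:traj} now gives $\sum_{k<m}\hV^{\pi_k}(e^{P^\star})\le4H\Gamma\le\Gamma^2$, so $P^\star\in\cU_m$. Total variation is at most $D$. By Cauchy--Schwarz, the bias term is therefore at most $H\sqrt{K\Gamma}+H\le\Gamma^2\sqrt K$.
\end{proof}

\subsection{Interval Regret}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
At each scale, the reactive bounty has mass at most $1+G\zeta=1+Z$, and there are at most $1+8\ln M$ postings. So $|z_k|\le\Gamma^4Z$ for all $k$. Each $P$ satisfies $\sum_{k:P\in\cU_k}\hV^{\pi_k}(e^P)\le\Gamma^2+2H$. Since bounties never decrease,
\begin{equation}\label{eq:paid}
\sum_k\hV^{\pi_k}(b_k)\le2\Gamma^6Z.
\end{equation}

Fix $(h,s)$, and write $x_k=\hQ_h^{\pi_k}(s,\cdot\,;b_k)$ and $y_k=\hQ_h^{\pi_k}(s,\cdot\,;r_k)\in[0,H]^A$. The two normalizers in \eqref{eq:omd} satisfy
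\begin{align*}
\ln\langle w_k,\exp(\eta x_k)\rangle&=\eta\langle\pi_k,x_k\rangle-\mathrm{KL}(\pi_k\|w_k)\le\eta\langle\pi_k,x_k\rangle,\\
\ln\langle\pi_k,\exp(\eta y_k)\rangle&\le\eta\langle\pi_k,y_k\rangle+\eta^2H^2/8,
\end{align*}
the second by Hoeffding's lemma. As $\ln w_{k+1}\ge\ln\tilde w_{k+1}-2/K$, every action $a$ has
\[
\eta\big(x_k(a)+y_k(a)-\langle\pi_k,x_k+y_k\rangle\big)\le\ln\frac{w_{k+1}(a)}{w_k(a)}+\frac3K.
\]
Sum this over $I$ and use $w_k\ge1/(KA)$. The performance difference lemma then gives, for every $\pi$,
\[
\sum_{k\in I}\big(\hV^\pi(r_k+b_k)-\hV^{\pi_k}(r_k+b_k)\big)\le H^2\sqrt K\,(\ln(KA)+3)\le Z.
\]
The claim follows from \eqref{eq:paid} and from $b_k\ge e^z$ on $I$.
\end{proof}

\subsection{Hard Measures}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
Dividing $z$, $t$ and $F$ by $B$, we may assume $B=1$. We may also assume $z\ne0$, which forces $t\le2H$. We show that for every positive integer $n$,
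\begin{equation}\label{eq:light}
nt\ge\Gamma R_n\quad\Longrightarrow\quad|z|\le\Gamma nt.
\end{equation}
Part (i) follows with $n=\lceil\Gamma R/t\rceil\le K$, for which $nt\le2\Gamma R$. Part (ii) follows with $n=\lceil\Gamma^2\kappa/t^2\rceil\le K$, for which $nt\le2\Gamma^2\kappa/t$.

Suppose that $nt\ge\Gamma R_n$ and $\lambda=|z|>\Gamma nt$. Then $\lambda t\ge\Gamma^3R_n^2/n\ge\Gamma^3$. Take a learner with regret at most $2R_n$ over $n$ episodes for the fixed reward $(1+F)/2$, extended arbitrarily to all histories. Draw $P\sim z/\lambda$. Under the law $\mathbb P$ the learner interacts with $P$. Under the law $\mathbb Q$ it interacts with $\hP$, independently of $P$.

Let $\pi_1,\pi_2,\ldots$ be its policies, and put
\[
c_k=\hV^\star(F+e^z)-\hV^{\pi_k}(F)\ge\hV^{\pi_k}(e^z),\qquad
\Delta_k=\big|V_P^{\pi_k}(F)-\hV^{\pi_k}(F)\big|.
\]
Hardness gives $V_P^\star(F)-V_P^{\pi_k}(F)\ge c_k+t-\Delta_k$. Let $\tau\le n$ be the first index with $\sum_{k\le\tau}(c_k+t)\ge nt$. Under $\mathbb Q$, conditionally on the run, Lemma~\ref{lem:traj} gives
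\[
\E\Delta_k\le2H\sqrt{7c_k/\lambda}\le H\sqrt{7/(\lambda t)}\,(c_k+t)\le(c_k+t)/8.
\]
By Markov's inequality, the event
\[
\mathcal E=\Big\{\sum_{k\le\tau}\big(V_P^\star(F)-V_P^{\pi_k}(F)\big)\ge nt/2\Big\}
\]
has $\mathbb Q(\mathcal E)\ge3/4$.

This event depends only on $P$, the learner's random seed, and the episodes before $\tau$. Whether $k<\tau$ is known before episode $k$ is played. We may therefore replace all later episodes by dummy symbols and apply Lemma~\ref{lem:chain}. The squared Hellinger distance between the two stopped laws is at most
\[
\frac7\lambda\,\E_{\mathbb Q}\sum_{k<\tau}\hV^{\pi_k}(e^z)\le\frac{7nt}\lambda\le\frac1{16}.
\]
So $\mathbb P(\mathcal E)\ge1/2$. The regret of each episode is nonnegative, so the expected regret for $(1+F)/2$ is at least $nt/8>2R_n$. This contradiction proves \eqref{eq:light}.
\end{proof}

\subsection{Merging Many Groups into One Fixed Loss}

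\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Suppose $|\omega|\ge3/4$. Then $t\le H$ by \eqref{eq:two}, so $\epsilon\le1$. Since $Z=B\Gamma^6R$ and $\epsilon\ge Z/K$, Lemma~\ref{lem:light}(i) says that
\begin{equation}\label{eq:goal}
\text{if $z$ is $\epsilon$-hard for some $F$ with $\|F\|_\infty\le B$, then }|z|\le Z/\Gamma^3.
\end{equation}
We will construct $z$ and $F$ that violate this.

\paragraph{Step 1: replacing $f$ by a cost.}
Let $\bar\pi$ be a deterministic policy that is optimal for $f$ under $\hP$ at every step and state. Let $u=\hV^\star(f+Ze^\omega)$, so that $\hV^\star(f)\le u\le H+\epsilon\le2H$. Define
\[
f^0_h(s,a)=\hQ_h^{\bar\pi}(s,a;f)-\hV_h^{\bar\pi}(s;f)-\frac{u-\hV^\star(f)}H\in[-3H,0],\qquad f^1=f-\frac uH.
\]
Every policy has $\hV^\pi(f^0)=\hV^\pi(f^1)=\hV^\pi(f)-u$, and hence
\begin{equation}\label{eq:base}
\hV^\pi(f^0+Ze^\omega)\le0.
\end{equation}
The function $f^0$ attains its global maximum at every action chosen by $\bar\pi$. So, under any kernel, switching to $\bar\pi$ for the rest of an episode cannot decrease the value of $f^0$.

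Give the pair $(g,P)$ the mass $\Pr(g)\nu_g(P)$, and call it \emph{good} if $V_P^{\pi_{g,P}}(f^0)\ge-3\epsilon$. Let $\omega'\le\omega$ be the marginal on $\cM$ of the other pairs. By \eqref{eq:two}, those pairs have $V_P^{\pi_{g,P}}(2f^1-f^0)\ge\epsilon$. By \eqref{eq:base}, the measure $Z\omega'$ is thus $\epsilon$-hard for $2f^1-f^0$, whose norm is at most $7H\le B$. So \eqref{eq:goal} gives $|\omega'|\le\Gamma^{-3}$, and the good pairs have mass at least $1/2$.

\paragraph{Step 2: a gain and a price for each group.}
For each $g$ we construct functions $\psi_g$ and $p_g$ such that, for all $\pi$,
\begin{gather}
\|\psi_g\|_\infty\le2H^2,\qquad \hV^\pi(\psi_g)=0,\label{eq:psi}\\
0\le p_g\le\zeta\,\hQ^{\bar\pi}(\cdot\,;e^{\nu_g})\le2H\zeta,\qquad \hV^\pi(p_g)\ge\zeta\hV^\pi(e^{\nu_g}).\label{eq:price}
\end{gather}
For each good pair $(g,P)$ we also construct a history-dependent policy $\pi'$ with
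\begin{equation}\label{eq:own}
V_P^{\pi'}\Big(\psi_g-\frac{p_g}{2H}\Big)\ge t,\qquad V_P^{\pi'}(f^0)\ge-3\epsilon.
\end{equation}

Fix $g$ and write $b=\zeta e^{\nu_g}$. Under $\hP$, let $W_h$ be the optimal value function of $\rho_g+b$, and let $W'_h=\hV_h^{\bar\pi}(\cdot\,;b)\le W_h$. With the caps $C_h=2H(H+1-h)$, define
\begin{align*}
U_h&=\min\{W_h,C_h\},&\varphi_h&=U_h-\hP U_{h+1},&\psi_g&=\varphi-W_1(s_1)/H,\\
Y_h&=(W'_h-C_h)_+,&p_{g,h}&=(b_h+\hP Y_{h+1}-Y_h)_+.
\end{align*}
We have $W_1(s_1)\le H$, by \eqref{eq:two} if $\nu_g\ne0$ and trivially otherwise. So $U_1(s_1)=W_1(s_1)$ and $Y_1(s_1)=0$. Telescoping now gives the claims about $\hV^\pi$ in \eqref{eq:psi} and \eqref{eq:price}. The upper bound on $p_g$ follows from $Y\le W'$.

Call $(h,s)$ \emph{saturated} if $W_h(s)\ge C_h$.
\begin{itemize}
\item At an unsaturated state, $U_h\ge\rho_g+b+\hP W_{h+1}$ for every action. Since $Y\le W-U$, every action has $\varphi\ge\rho_g+p_g$.
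\item At a saturated state, every action has $\varphi\ge C_h-C_{h+1}=2H$. The action chosen by $\bar\pi$ also has $p_g\le W'_h-Y_h\le2H^2$, so that $\varphi-p_g/(2H)\ge H$.
\end{itemize}
In particular $0\le\varphi\le2H^2$, which completes \eqref{eq:psi}.

Let $\pi'$ follow $\pi_{g,P}$ until it first meets a saturated state, and follow $\bar\pi$ from that state on. Along its trajectory, $\varphi-p_g/(2H)$ is at least $\rho_g$ before the switch, at least $H$ at the switch, and nonnegative afterward. Therefore
\[
V_P^{\pi'}\big(\varphi-p_g/(2H)\big)\ge V_P^{\pi_{g,P}}(\rho_g)\ge W_1(s_1)+t.
\]
This is the first part of \eqref{eq:own}. The second part follows from the switching property in Step 1.

We also need a bound on the mean price. Given $\pi$, let $\pi^h$ follow $\pi$ through step $h$ and then follow $\bar\pi$. By \eqref{eq:price}, \eqref{eq:base} and the switching property,
\begin{equation}\label{eq:mean}
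\hV^\pi(\E p_g)\le\zeta\sum_h\hV^{\pi^h}(e^\omega)\le-\frac1G\sum_h\hV^{\pi^h}(f^0)\le-\frac HG\,\hV^\pi(f^0).
\end{equation}

\paragraph{Step 3: sampling the groups.}
Set
\[
J=\big\lceil(BG/\Gamma^9)^2\big\rceil,\qquad \xi=\Gamma^6/G,\qquad \alpha=G/(\Gamma^2J).
\]
Since $G\ge B\ge\Gamma^6$, these satisfy
\begin{equation}\label{eq:param}
J\ge B^4/\Gamma^{18}=\Gamma^6R=Z/B,\qquad \alpha\le\Gamma^4/G\le\xi/(2H),\qquad \xi t\ge8\epsilon.
\end{equation}
Draw independent copies $g_1,\ldots,g_J$ of $g$ and independent uniform signs $\sigma_1,\ldots,\sigma_J$. Define pointwise
\begin{gather*}
\Psi=\xi\sum_j\sigma_j\psi_{g_j},\qquad q=\alpha\sum_jp_{g_j},\qquad \bar q=\E q,\qquad y=\min\{B/4,\bar q\},\\
F=f^0+\Psi-\min\{B/4,q\}+2y.
\end{gather*}
Let $\cB$ be the set of triples $(h,s,a)$ at which $|\Psi|>B/4$ or $q>2\bar q+B/4$.

Fix a triple. By Hoeffding's inequality, $|\Psi|\le2H^2\xi\sqrt{2J\Gamma}\le B/4$ there, except with probability $2\exp(-\Gamma)$. Each summand of $q$ is at most $2H\zeta\alpha=2HZ/(\Gamma^2J)$, which is at most $B/(4\Gamma)$ by \eqref{eq:param}. So Lemma~\ref{lem:chernoff} gives $q\le2\bar q+B/4$, except with probability $\exp(-\Gamma)$.

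The visitation probabilities of any policy are at most $A^H$ times those of the uniform policy. Hence
\[
\E\sum_{P\in\cM\cup\{\hP\}}V_P^\star(\mathbf 1_{\cB})\le3(M+1)HA^H\exp(-\Gamma)\le K^{-6}/64.
\]
With probability at least $63/64$, therefore,
\begin{equation}\label{eq:rare}
V_P^\star(\mathbf 1_{\cB})\le K^{-6}\quad\text{for all }P\in\cM\cup\{\hP\}.
\end{equation}
Let $F'$ equal $F$ off $\cB$ and zero on $\cB$. Then $\|F'\|_\infty\le3H+3B/4\le B$. Everywhere, we have $q\le K$ and $|F|\le B+2H^2J\le K^5$. So under \eqref{eq:rare}, replacing $F$ by $F'$ changes every value by at most $1/K\le\epsilon$.

\paragraph{Step 4: many models gain.}
Fix $j$, condition on $g_j$, and let $(g_j,P)$ be good. Write $V=V_P^{\pi'}$, with $\pi'$ from \eqref{eq:own}. This policy does not depend on the other samples. Let $x=\min\{B/4,\alpha\sum_{i\ne j}p_{g_i}\}$. Then $\min\{B/4,q\}\le x+\alpha p_{g_j}$, so
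\[
V(F)\ge V(f^0)+V(\xi\sigma_j\psi_{g_j}-\alpha p_{g_j})+\xi\sum_{i\ne j}\sigma_iV(\psi_{g_i})+\big(2V(y)-V(x)\big).
\]
Jensen's inequality gives $\E x\le y$. By Markov's inequality, the last term is nonnegative with probability at least $1/2$. Given all the groups, with probability at least $1/4$ we have $\sigma_j=1$ and the third term is nonnegative. So by \eqref{eq:own} and \eqref{eq:param}, with probability at least $1/8$,
\[
V_P^\star(F)\ge\xi t-3\epsilon\ge5\epsilon.
\]
Let $\nu$ be the restriction of $J^{-1}\sum_j\nu_{g_j}$ to the models with $V_P^\star(F)\ge5\epsilon$. Then $\E|\nu|\ge1/16$ and $|\nu|\le1$, so $|\nu|\ge1/32$ with probability at least $1/32$. Fix an outcome for which this and \eqref{eq:rare} both hold, and put $z=\alpha\zeta J\nu$. Its mass is
\[
|z|\ge Z/(32\Gamma^2)>Z/\Gamma^3.
\]

\paragraph{Step 5: information does not pay.}
By \eqref{eq:price}, every policy has $\hV^\pi(e^z)\le\hV^\pi(q)$. Off $\cB$ we have $(q-B/4)_+\le2\bar q$. Using \eqref{eq:psi} and \eqref{eq:rare}, and then \eqref{eq:mean},
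\begin{align*}
\hV^\pi(F+e^z)&\le\hV^\pi(f^0)+\hV^\pi\big((q-B/4)_++2y\big)\\
&\le\hV^\pi(f^0)+4\hV^\pi(\bar q)+\epsilon
\le\Big(1-\frac{4H}{\Gamma^2}\Big)\hV^\pi(f^0)+\epsilon\le\epsilon.
\end{align*}
Thus $\hV^\star(F'+e^z)\le2\epsilon$, while $V_P^\star(F')\ge4\epsilon$ for all $P\in\supp z$. So $z$ is $\epsilon$-hard for $F'$, contradicting \eqref{eq:goal}.
\end{proof}

\subsection{Bounding \textsc{Lead Term}}

\begin{lemma}\label{lem:double}
At every scale and after every completed block, the gainers hold reactive bounty at most $\zeta$.
\end{lemma}

\begin{proof}
Let $z$ be the reactive bounty of the scale during the block $I$, restricted to the gainers. Suppose $|z|>\zeta$, and put $\rho=r_I/n$. By Lemma~\ref{lem:omd} and $nt\ge X$, each gainer $P$ has a policy $\pi$ such that $(P,\pi)$ is $L$-viable at time $T$ and
\begin{equation}\label{eq:gainer}
V_P^\pi(\rho)\ge v_I/n+2t\ge\hV^\star(\rho+e^z)+t.
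\end{equation}
So $z$ is $t$-hard for $\rho$, with $t\ge Z/n\ge Z/K$.

If $Z=\Gamma^{12}\sqrt{\kappa K}$, then Lemma~\ref{lem:light}(ii) gives $|z|\le\Gamma^4\kappa n/Z\le Zn/K\le\zeta$, a contradiction. So $Z=\Gamma^{12}R^{5/4}$. If $G\le\Gamma^6R^{1/4}$, then Lemma~\ref{lem:light}(i) gives $|z|\le\Gamma^3R\le Z/G=\zeta$, again a contradiction. So $G>\Gamma^6R^{1/4}$.

By \eqref{eq:gainer}, the distribution $z/|z|$ is a threat at time $T$. Hence $\cC_0,\ldots,\cC_T$ are all nonempty. The posting times split $\{0,\ldots,T\}$ into at most $1+8\ln M\le\Gamma/2$ runs, each beginning with a posting. As $T\ge G\ge\Gamma$, the longest run $\{k_0,\ldots,k_1\}$ has $k_1-k_0\ge T/\Gamma$.

The entropies of $\omega_{k_0}$ and $\omega_{k_1}$ differ by less than $1/8$, and $\omega_{k_1}\in\cC_{k_0}$. By Lemma~\ref{lem:pyth} and Pinsker's inequality, the measure $\omega=\min\{\omega_{k_0},\omega_{k_1}\}$ has mass at least $3/4$.

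Write $\omega_{k_1}$ as a finite mixture of threats at time $k_1$, and multiply each of them pointwise by $\omega/\omega_{k_1}$. This gives $\omega=\E\nu_g$ with $|\nu_g|\le1$. Shrinking a measure preserves \eqref{eq:threat}, so the first inequality of \eqref{eq:two} holds, with pairs that are $L$-viable at time $k_1$.

Let $I'=(k_0,k_1]$ and $f=r_{I'}/|I'|$. The measure $Z\omega$ is supported on $\cU_{k_1}$, and $Z\omega\le z_k$ on $I'$. Viability and Lemma~\ref{lem:omd} give, for the same pairs,
\[
V_P^\pi(f)\ge\frac{v_{I'}-L}{|I'|}\ge\hV^\star(f+Ze^\omega)-\frac{2\Gamma L}T.
\]
Finally, $2\Gamma L/T=4\Gamma^5t/G$, and this is at least $Z/K$. So all hypotheses of Lemma~\ref{lem:merge} hold, which contradicts $|\omega|\ge3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
Write $\Lambda_I=\Lambda_I(P,\pi)$. Suppose the claim fails, and let $k\le m$ be the first time with $\Lambda_{[1,k]}>L_0$. Let $\delta$ be the maximum of $-\Lambda_I$ over intervals $I\subseteq[1,k]$, attained at $(i,j]$. Since $\Lambda_{[1,k]}\ge\Lambda_{[1,i]}$, we have $\Lambda_{(j,k]}\ge\delta$.

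Let $L$ be the smallest of $L_0,2L_0,4L_0,\ldots$ that is at least $\delta$. Then $L\le2HK$, and $(P,\pi)$ is $L$-viable at time $k$. Moreover, one of the intervals $[1,k]$ and $(j,k]$ has lead at least $L/2$.

Scan that interval from the left, and cut off a piece whenever the lead of the current piece reaches $L/\Gamma^3$. One episode contributes at most $H$, so each piece has lead at most $2L/\Gamma^3$. Discard the first piece and the unfinished remainder. At least $\Gamma^3/8$ pieces are left.

Each piece is a disjoint union of at most $\Gamma$ dyadic intervals, so it contains one with lead at least $L/\Gamma^4$. This dyadic interval does not contain episode $1$. It is therefore a block of some scale $(T,n,L)$ with $T\le k$, and $P$ is a gainer in that block.

There are at most $\Gamma^2/8$ pairs $(T,n)$, so $P$ is a gainer at least $\Gamma$ times at one scale. By Lemma~\ref{lem:double}, its reactive bounty at that scale reaches $2^\Gamma/M>1+Z$. But the whole reactive bounty of a scale has mass at most $1+Z$, a contradiction.
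\end{proof}

\section{Omitted Analysis of the Regret Lower Bound}\label{app:low}

\subsection{Construction of the Hard Instances}

Let $t=\min\{1,R^{3/2}/K\}$, so that $\sqrt{tKR}=\min\{\sqrt{KR},R^{5/4}\}$. Choose $N\in[12K,24K]$ such that $N+1$ is a power of two. Let $\mathcal Y$ be a set of $N+1$ \emph{outcome states}. Let $\chi_1,\ldots,\chi_N:\mathcal Y\to\{\pm1\}$ be the nonconstant rows of the Sylvester--Hadamard matrix. They have mean zero and are orthonormal under the uniform distribution.

Let $m=\lceil4\log_2N\rceil$, and let $\mathcal X$ be a set of $mR$ \emph{laboratory states}.

\begin{lemma}\label{lem:hall}
There are sets $\mathcal X_1,\ldots,\mathcal X_N\subseteq\mathcal X$, each of size at most $m$, such that every family of at most $R$ of them has a system of distinct representatives.
\end{lemma}

\begin{proof}
Form each set from $m$ independent uniform samples. If Hall's condition fails, then for some $i\le R$ there are $i$ of the sets inside a common set of size $i$. This has probability at most
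\[
\sum_{i=1}^RN^i(mR)^i\Big(\frac i{mR}\Big)^{mi}\le\sum_{i\ge1}\big(NR\,m^{1-m}\big)^i\le\sum_{i\ge1}4^{-i}<1.\qedhere
\]
\end{proof}

The states are $s_1$, the sets $\mathcal X$ and $\mathcal Y$, \emph{signal states} $o_1,\ldots,o_N$, and a sink $\bot$. The actions are $0,1,\ldots,N$, and $H=3$.

Under the null kernel $P_0$, action $0$ at $s_1$ leads to a uniform state of $\mathcal X$. Every other action at $s_1$ leads to a uniform state of $\mathcal Y$. All remaining state-action pairs lead to $\bot$.

For $g,j\in[N]$, the kernel $P_{g,j}$ differs from $P_0$ in two ways:
\begin{itemize}
\item Action $j$ at $s_1$ leads to $y\in\mathcal Y$ with probability $(1+t\chi_g(y))/(N+1)$.
\item Action $g$ at a state of $\mathcal X_g$ leads to $o_j$.
\end{itemize}
The class consists of $P_0$ and all the $P_{g,j}$. Each kernel has only five distinct rows, so it has rank at most five, with one-hot features $\phi$.

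\subsection{Proof of Theorem~\ref{thm:low}}

\paragraph{Regret under a Fixed Loss}
Fix a reward. Let $v:\mathcal Y\to[0,2]$ be the optimal value at step two, which is the same in all models. Call $g$ a \emph{suspect} if $t|\langle\chi_g,v\rangle|\ge R/K$. By Bessel's inequality applied to $v-1$, there are at most $(tK/R)^2\le R$ suspects. Use Lemma~\ref{lem:hall} to assign distinct states $x_g\in\mathcal X_g$ to them.

For the first $\min\{K,\lceil mR\ln K\rceil\}$ episodes, the learner takes action $0$ at $s_1$ and action $g$ at $x_g$. A signal identifies the model, after which the learner plays optimally. If no signal appears, it then plays a policy $\pi^0$ that is optimal for $P_0$ at every step and state. The testing phase costs $O(R\ln^2K)$. For the remaining episodes there are three cases.
\begin{itemize}
\item Under $P_0$, there is no further regret.
\item Under $P_{g,j}$ with $g$ a suspect, a complete testing phase misses $x_g$ with probability at most $1/K$. This adds at most $3$ to the expected regret.
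\item Under $P_{g,j}$ with $g$ not a suspect, the tilt changes the value of action $j$ by at most $R/K$. The signal changes the value of action $0$ by at most $|\mathcal X_g|/|\mathcal X|\le1/R\le R/K$. So the optimal value and the value of $\pi^0$ are both within $R/K$ of the optimal value under $P_0$. This adds at most $2R$.
\end{itemize}
Hence $\Fix_K=O(R\ln^2K)$.

\paragraph{Regret under Adversarial Losses}
Suppose a learner has expected regret at most $\varrho$ for every model and every loss sequence fixed in advance. Since $tK/R\ge1$, the integers $G=\lceil\sqrt{tK/R}\rceil\le K$ and $n=\lfloor K/G\rfloor$ satisfy
\[
GR\ge\sqrt{tKR},\qquad nt\ge\tfrac14\sqrt{tKR}.
\]
Draw distinct $g_1,\ldots,g_G\in[N]$ uniformly at random, and split the first $Gn$ episodes into $G$ blocks of length $n$. In block $i$, the reward is $\mathbf 1\{a\ne0\}$ at $s_1$, it is $(1+\chi_{g_i}(y))/2$ at $y\in\mathcal Y$, and it is zero elsewhere. After the last block, all rewards are zero.

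Under $P_0$, each use of action $0$ at $s_1$ within a block costs $3/2$, and all other actions are optimal. So the expected number of laboratory visits within the blocks is at most $\varrho$.

Now draw $i\in[G]$ and $j\in[N]$ uniformly and independently. Couple the runs under $P_0$ and $P_{g_i,j}$, with the same rewards, so that they agree until the learner uses a state-action pair at which the kernels differ. The run under $P_0$ is independent of $(i,j)$. In that run, such a pair can be used by the end of block $i$ in only three ways.
\begin{itemize}
\item The learner takes action $j$ at $s_1$. This has probability at most $K/N$.
\item It takes action $g_i$ at a laboratory state before block $i$. Given the earlier blocks, $g_i$ is uniform on at least $N/2$ values. So this has probability at most $2K/N$.
\item It visits $\mathcal X_{g_i}$ during block $i$. Each laboratory visit does so with probability at most $1/R$. Averaged over $i$, this has probability at most $\varrho/(GR)$.
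\end{itemize}

Under $P_{g_i,j}$, orthogonality makes action $j$ optimal in every episode. In block $i$, every other first action is worse by at least $t/2$. If none of the three events occurs, the learner never takes action $j$ at $s_1$ in block $i$. As $3K/N\le1/4$,
\[
\varrho\ge\frac{nt}2\Big(\frac34-\frac\varrho{GR}\Big).
\]
So either $\varrho\ge GR/4$ or $\varrho\ge nt/4$. In both cases $\varrho\ge\sqrt{tKR}/16$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Hellinger subadditivity \citep{FHQR24}]\label{lem:chain}
Let $\mathbb P$ and $\mathbb Q$ be laws of a finite sequence $(X_i)$, with conditional kernels $\mathbb P_i$ and $\mathbb Q_i$. Then
\[
D^2(\mathbb P,\mathbb Q)\le7\,\E_{\mathbb Q}\sum_iD^2\big(\mathbb P_i(\cdot\mid X_{<i}),\mathbb Q_i(\cdot\mid X_{<i})\big).
\]
\end{lemma}

\begin{lemma}\label{lem:traj}
For kernels $P$ and $P'$, let $d_h(s,a)=D^2(P_h(\cdot\mid s,a),P'_h(\cdot\mid s,a))$ and $d_H=0$. Every policy satisfies
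\[
\tfrac17D^2(\mathbb P_P^\pi,\mathbb P_{P'}^\pi)\le V_P^\pi(d)\le4H\,D^2(\mathbb P_P^\pi,\mathbb P_{P'}^\pi).
\]
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:chain}. For the second, let $\mu$ and $\mu'$ be the two laws of $(s_h,a_h)$. By the triangle inequality and data processing,
\[
\sqrt{\E_\mu d_h}=D(\mu\otimes P_h,\mu\otimes P'_h)\le D(\mu\otimes P_h,\mu'\otimes P'_h)+D(\mu',\mu)\le2D(\mathbb P_P^\pi,\mathbb P_{P'}^\pi).
\]
Square and sum over $h$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
If $S$ is a sum of independent variables in $[0,c]$, then $\Pr(S>2\E S+cx)\le\exp(-x)$.
\end{lemma}

\begin{proof}
Since $\exp(u)\le1+2u$ on $[0,1]$, we have $\E\exp(S/c)\le\exp(2\E S/c)$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Pythagorean inequality \citep{Csi75}]\label{lem:pyth}
Let $\omega$ maximize the entropy $\mathrm{Ent}$ over a compact convex set $\cC$ of distributions on a finite set. Then $\mathrm{KL}(\omega'\|\omega)\le\mathrm{Ent}(\omega)-\mathrm{Ent}(\omega')$ for every $\omega'\in\cC$.
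\end{lemma}

\end{document}
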